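# Learning the Full Team Value against Unidentified Byzantine Agents in Multi-agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Byzantine member of a learning team can lie about its rewards, act arbitrarily, and pass the team's secrets to its accomplices. We show that a decentralized team facing all three attacks can learn to do as well as a centrally coordinated team that knows both the environment and the Byzantine agents. Suppose that at most $H$ of $N$ agents are Byzantine and that the environment is linear in $d$ features. For a fixed episode length, our algorithm has regret $\tilde O((HK)^{2/3}+d\sqrt K)$ over $K$ episodes, plus an unavoidable term that vanishes when the cooperative agents have equal mean rewards. No stationarity is required of the Byzantine agents. The algorithm hides a fingerprinting code in the team's random actions, which exposes harmful agents even if they obey every instruction. We also prove that, for $H\ge2$, the minimax regret caused by unknown identities is

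$$\min\Big\{K,\ (HK)^{2/3},\ \sqrt{\tbinom{N-1}{H-1}K}\Big\}$$

up to logarithmic factors. Against the weaker benchmark of independent randomization, it is $\min\{K,\sqrt{HK}\}$ up to such factors.

## 1 Introduction

In decentralized cooperative multi-agent reinforcement learning (MARL), agents observe a global state and action, receive private rewards, and communicate over a graph to maximize their average return (Zhang et al., 2018). Figura et al. (2021) asked whether the cooperative agents can learn optimal policies with function approximation when some team members are Byzantine. Their algorithm filters the communicated parameters. Their guarantee is asymptotic convergence to a neighborhood of a local optimum, and it assumes that the Byzantine policies become stationary. They identify attacks through the control policies as a difficulty.

An attacker has no reason to become stationary. Against one that adapts, the cooperative agents must be unpredictable, which in general requires them to share secret randomness. They do not know with whom it is safe to share it. A Byzantine agent may do exactly what it is told while informing an accomplice, so neither message filtering nor obedience checks will reveal it. We therefore ask:

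> *Can the cooperative agents learn to secure the return that they could secure if the Byzantine agents were named in advance, and how long does this take?*

Trying all candidate coalitions takes time exponential in $H$. We show that, for a known environment with a common reward, $\tilde O(H^2/\epsilon^3)$ episodes suffice for average regret $\epsilon$. This is optimal up to logarithmic factors unless $\epsilon$ is exponentially small in $H$.

### 1.1 Relevant Work

Most theory for resilient decentralized MARL concerns corrupted messages (Wu et al., 2021; Figura et al., 2021; Ye et al., 2024). Hairi et al. (2024) show that the average value of the cooperative agents cannot be recovered exactly when their rewards differ. Lee and Panagou (2026) recover the attack-free limit points when only links are attacked and every agent follows the protocol.

Li et al. (2024) treat Byzantine actions through a prior over types and prove asymptotic convergence. The closest regret bound is that of Sun and Wang (2026). They study a centralized tabular learner that does not see the executed actions, and they obtain $\sqrt K$ regret for the realized return. Their attacker sees the whole planned joint action, so their benchmark is the value of the best deterministic policy. Our attacker sees only what its own agents are told. Our benchmark can then be much larger, and reaching it requires deciding whom to trust.

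Carminati et al. (2023) study a single play of a known game with hidden roles. They show that hidden roles can reduce the value by a factor $\binom NH$. They also replace a mediator by secure multi-party computation, as we do. Alon et al. (2022) identify a single player who deviates from independently randomized strategies, and Gauthier et al. (2026) detect strategic deviations with test martingales. Our third algorithm is related to both. Rahman (2012) uses secret random recommendations to check a monitor in a contracting problem.

Fingerprinting codes are due to Boneh and Shaw (1998). We use the bias distribution and score of Tardos (2008), and we accuse sequentially as in Laarhoven et al. (2013) and Steinke and Ullman (2015). The derivative identity in the proof of Lemma 3 comes from that literature. Our critic follows value-targeted regression (Ayoub et al., 2020; Chen et al., 2022). It trims projected parameters, as proposed by Figura et al. (2021).

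### 1.2 Contributions

Our main contribution is Algorithm 1, which reduces learning with unidentified insiders to traitor tracing in an arbitrary game. The loss that the insiders cause by leaking their instructions is bounded by the drift of their fingerprinting scores. Theorem 4 gives a finite-time guarantee against the globally optimal value of a team that knows the Byzantine agents. The part of the regret due to unknown identities is polynomial in $H$ and logarithmic in $N$. To our knowledge, no earlier algorithm reaches this benchmark.

Our second contribution is a matching lower bound (Theorem 7). It holds even if the environment is known and a trusted mediator is available. Together with a simple elimination method (Algorithm 2), it determines the minimax regret in all three regimes displayed in the abstract.

Finally, for independently randomizing policies, the class used by Figura et al. (2021), Algorithm 3 attains the optimal rate $\sqrt{HK}$ up to logarithmic factors. If all cooperative agents observe the same reward, it needs neither communication nor a cooperative majority.

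### 1.3 Paper Organization

Section 2 defines the model and the benchmarks, and Section 3 describes the algorithms. Section 4 states the upper and lower bounds. Appendix A contains their proofs, and Appendix B states the published results that we use.

## 2 Background

### 2.1 Networked Markov Decision Process

The agents $\mathcal N=\{1,\dots,N\}$ act in a multi-agent Markov decision process (MMDP) with a finite state set $\mathcal S$ and a finite joint action set $\mathcal A=\prod_i\mathcal A^i$. For $D\subseteq\mathcal N$, we write $a^D\in\mathcal A^D$ for the actions of the agents in $D$, and $-D$ for the complement of $D$.

There are $K$ episodes of $L$ steps, each with an arbitrary initial state. We index steps by $t=(k,l)$ and set
$$T=KL,\qquad \iota=\log(NT).$$
At step $t$, the agents observe $s_t$ and act simultaneously. They then observe the joint action $a_t$ and the next state $s_t'\sim P_l(\cdot\mid s_t,a_t)$.

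An unknown set $B$ of agents is Byzantine, where $|B|\le H$ for a known $H\ge1$. The remaining agents form the cooperative set $\mathcal N^+$. Each $i\in\mathcal N^+$ privately receives a reward $R_t^i\in[0,1]$, whose mean given the past and $a_t$ is $r_l^i(s_t,a_t)$.

**Definition 1.** The Byzantine agents are controlled by one computationally unbounded adversary that knows the MMDP and the algorithm. It chooses their messages and actions as arbitrary randomized functions of everything they have observed. It does not see the private coins of cooperative agents or the messages on links between two cooperative agents.

**Assumption 1.** There are known features $f,\phi$ with values in $\mathbb R^d$ such that
$$r_l^i(s,a)=f(s,a)^\top\lambda_l^i,\qquad P_l(s'\mid s,a)=\phi(s,a,s')^\top\theta_l .$$
Here $\|\lambda_l^i\|,\|\theta_l\|\le\sqrt d$ and $\|f(s,a)\|\le1$. Moreover, $\|\sum_{s'}\phi(s,a,s')V(s')\|\le1$ for every $V:\mathcal S\to[0,1]$.

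**Assumption 2.** We have $N\ge3H+1$. The communication graph is fixed, known, undirected and $(2H+1)$-connected. Its links are synchronous, private and authenticated. The agents may communicate for several rounds between actions.

Every finite MMDP satisfies Assumption 1 with $d=|\mathcal S|^2|\mathcal A|$. Every undirected $(2H+1)$-robust graph meets the size and connectivity conditions of Assumption 2 (LeBlanc et al., 2013). As usual, agents compute with and transmit real numbers. They break ties by a common rule.

### 2.2 Objective Functions

Let $\bar r_l$ be the average of $r_l^i$ over $\mathcal N^+$, and define
$$\Delta=\max_{l,s,a}\ \max_{i,j\in\mathcal N^+}|r_l^i(s,a)-r_l^j(s,a)|,\qquad \kappa=\frac H{N-H}.$$
For $q:\mathcal A\to\mathbb R$, the value that the agents outside $D$ can secure against $D$ is
$$\operatorname{val}_Dq=\max_{\mu}\ \min_{b\in\mathcal A^D}\ \mathbb E_{x\sim\mu}\,q(x,b),$$
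where $\mu$ ranges over distributions on $\mathcal A^{-D}$. This operator is monotone in $q$ and commutes with adding a constant. Since additional team members can always play a fixed action,
$$D\subseteq B\quad\Longrightarrow\quad \operatorname{val}_Dq\ge\operatorname{val}_Bq. \tag{1}$$

The *team value* is defined by $V^*_{L+1}=0$ and
$$Q_l^*=\bar r_l+P_lV^*_{l+1},\qquad V_l^*(s)=\operatorname{val}_BQ_l^*(s,\cdot).$$
By the minimax theorem and backward induction, the adversary can hold the expected return of any team to $V_1^*$. Thus no larger return can be guaranteed, even by a central controller that knows $B$ and the MMDP. The regret is
$$\mathrm{Reg}_K=\mathbb E\sum_{k=1}^K\Big[V_1^*(s_{k,1})-\sum_{l=1}^L\bar r_l(s_{k,l},a_{k,l})\Big].$$

Restricting $\mu$ to product distributions defines $\operatorname{val}^\times_D$, which has the same properties as $\operatorname{val}_D$. It gives a value $V^\times\le V^*$ and a regret $\mathrm{Reg}_K^\times$. The following example separates the benchmarks and underlies our lower bounds.

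**Example 1.** Let $h=H-1\ge1$ and $h<n\le N-2$. There are a selector, a guesser and $n$ suspects. Any other agents have no effect.

At the first step, the selector chooses a committee $C$ of $n-h$ suspects, which becomes the state. At the second step, each suspect plays $x_i\in\{\pm1\}$ and the guesser plays $g\in\{\pm1\}$. Every agent receives reward 1 if $x_i=-g$ for all $i\in C$. All other rewards are 0.

The Byzantine agents are the guesser and a set $Z$ of $h$ suspects, whom we call spies. Let $\bar Z$ be the set of remaining suspects. The team secures $V_1^*=1/2$ by choosing $C=\bar Z$ and letting this committee play a shared secret bit. Independent randomization secures only $2^{-(n-h)}$, and deterministic policies secure 0.

If the team shares the bit within any of the other $\binom nh-1$ committees, a spy can pass it to the guesser. The reward is then 0, although every suspect has played as instructed.

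### 2.3 Broadcast and Secret Sampling

A *dealer* samples a finite random variable from a commonly known distribution and privately tells each agent a prescribed function of it. After the agents have acted, it discloses the sample to everyone. No trusted party is needed for this service.

**Lemma 1.** Under Assumption 2, the agents can implement reliable broadcast. They can also implement, with perfect security, any dealer whose sample and messages are computed from fair bits by a Boolean circuit. The cost is polynomial in $N$ and the circuit size.

We describe and analyze the algorithms with an exact dealer. The implementation uses circuits that are accurate to total variation distance $T^{-2}$ at each step. By coupling, this changes the regret by at most 2.

## 3 Algorithms

In episode $k$, each algorithm chooses a commonly known set $D_k$ of excluded agents and plans as though exactly those agents were Byzantine. A cooperative agent in $D_k$ plays a fixed default action. All agents continue to take part in communication. The three algorithms share a critic and differ in how they choose $D_k$ and act.

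### 3.1 Resilient Optimistic Critic

Write $f_{j,l}=f(s_{j,l},a_{j,l})$. Before episode $k$, each agent $i$ broadcasts, for every $l$,
$$\hat\lambda^i_{k,l}=\Lambda_{k,l}^{-1}\sum_{j<k}f_{j,l}R^i_{j,l},\qquad \Lambda_{k,l}=I+\sum_{j<k}f_{j,l}f_{j,l}^\top .$$
Invalid messages are replaced by zero. Let $\hat r_{k,l}(s,a)$ be the mean of the $N$ numbers $f(s,a)^\top\hat\lambda^i_{k,l}$ after the $H$ largest and $H$ smallest are removed.

The transitions are estimated from public data. Using the vectors $z_{j,l}$ and functions $V_{j,l+1}$ of earlier episodes, defined below, set
$$\hat\theta_{k,l}=\Omega_{k,l}^{-1}\sum_{j<k}z_{j,l}\frac{V_{j,l+1}(s'_{j,l})}{L},\qquad \Omega_{k,l}=I+\sum_{j<k}z_{j,l}z_{j,l}^\top .$$

Let $\beta=\sqrt d+\frac12\sqrt{d\log(1+K)+2\log((N+1)LT)}$. For a set $D$, start from $V^D_{k,L+1}=0$ and compute
$$
\begin{aligned}
z^D_{k,l}(s,a)&=\frac1L\sum_{s'}\phi(s,a,s')V^D_{k,l+1}(s'),\\
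w^D_{k,l}&=\beta\|f\|_{\Lambda_{k,l}^{-1}}+L\beta\|z^D_{k,l}\|_{\Omega_{k,l}^{-1}},\\
Q^D_{k,l}&=\operatorname{clip}_{[0,L]}\big(\hat r_{k,l}+L\,\hat\theta_{k,l}^\top z^D_{k,l}+w^D_{k,l}\big),\\
V^D_{k,l}(s)&=\operatorname{val}_DQ^D_{k,l}(s,\cdot).
\end{aligned}
$$
We omit the superscript when $D=D_k$. The symbols $z_{k,l}$ and $w_{k,l}$ denote the values at the visited pair $(s_t,a_t)$.

At step $t=(k,l)$, all cooperative agents thus hold the same stage game
$$q_t=Q_{k,l}(s_t,\cdot)/L,$$
which takes values in $[0,1]$. Let $v_t=\operatorname{val}_{D_k}q_t$, and let $\mu_t$ be a distribution that attains it. We call
$$X_t=v_t-q_t(a_t)\in[-1,1]$$
the *shortfall* at step $t$.

### 3.2 Actor with Traitor Tracing

Algorithm 1 draws two independent plans from $\mu_t$. Usually every agent is told its part of the first plan. Occasionally, and without notice, a random fingerprint decides which plan each agent is told. The agents then check which plan the excluded agents played better against, and correlate the answer with the fingerprint.

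Set
$$\rho=\min\{1,(H^2\iota/T)^{1/3}\},\qquad \tau=\frac\rho{4H},\qquad W=\frac{H\iota}\rho .$$
A *fingerprint* $c\in\{0,1\}^N$ has the following law. Draw $p\in[\tau,1-\tau]$ with density $1/(\zeta\sqrt{p(1-p)})$, where $\zeta\le\pi$ is the normalizing constant. Given $p$, the bits $c_i$ are independent Bernoulli$(p)$ variables. Define the known function
$$\omega_i(c)=\mathbb E\Big[\frac{c_i-p}{\sqrt{p(1-p)}}\ \Big|\ c\Big].$$

**Algorithm 1 (Resilient learning with traitor tracing).** Initialize $D=\emptyset$ and scores $S^i=0$. In each episode $k$, set $D_k=D$, compute the critic, and do the following at each step $t$.

1. The dealer independently draws $x,x'\sim\mu_t$, a fingerprint $c$, and a test indicator $J_t\sim\text{Bernoulli}(\rho)$.
2. It tells each $i\notin D_k$ only the action $u^i$, where $u^i=x'^{\,i}$ if $J_t=1$ and $c_i=0$, and $u^i=x^i$ otherwise.
3. Each cooperative $i\notin D_k$ plays $u^i$. The agents observe $a_t$, and the dealer discloses $(x,x',c,J_t)$.
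4. If $D=D_k$ still holds, add
$$\sigma_t^i=J_t\,\big[q_t(x',a_t^{D})-q_t(x,a_t^{D})\big]\,\omega_i(c)$$
to $S^i$ for every $i\notin D$. Then add to $D$ every such $i$ with $a_t^i\ne u^i$ or $S^i\ge3W$.

The algorithm solves one matrix game for each state and step of an episode. It never enumerates coalitions.

### 3.3 Actor with Coalition Elimination

When $K$ is very large, it is cheaper to try every coalition. Put $M=\binom{N-1}{H-1}$.

**Algorithm 2 (Resilient learning with coalition elimination).**

1. Use $D_k=\emptyset$ and play a common maximizer of $q_t$ until the end of the first episode in which someone disobeys. Let $i_0$ be such an agent. List all sets $D\ni i_0$ with $|D|\le H$.
2. In each later episode, let $D_k$ maximize $V^D_{k,1}(s_{k,1})$ over the list. At each step, the dealer draws $x\sim\mu_t$ and tells each $i\notin D_k$ to play $x^i$.
3. After the episode, let $n_{D_k}$ be the number of steps at which $D_k$ has been used. Delete $D_k$ if its total shortfall on those steps exceeds $\sqrt{n_{D_k}\iota}$, unless it is the last set on the list.

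### 3.4 Actor with Independent Randomization

For the benchmark $V^\times$, no dealer is needed.

**Algorithm 3 (Resilient learning with independent policies).** Initialize $D=\emptyset$, $S^i=0$ and $\eta=\sqrt{8H\iota/T}$. In each episode, set $D_k=D$ and compute the critic, $v_t$ and $\mu_t$ with $\operatorname{val}^\times$. At each step, do the following.

1. Each cooperative $i\notin D_k$ privately samples its action from its factor $\mu_t^i$ of $\mu_t$.
2. If $D=D_k$ still holds, compute, for $j=0,\dots,N$,
$$m_j=\mathbb E_{x\sim\mu_t}\exp\big(-\eta\,q_t(a_t^{D\cup[j]},x^{-(D\cup[j])})\big),$$
where $[j]=\{1,\dots,j\}$. Add $\sigma_t^i=\log(m_i/m_{i-1})$ to $S^i$ for every $i\notin D$. Then add to $D$ every $i$ with $S^i\ge\iota$.

## 4 Regret Results

We first separate the cost of learning the environment from the cost of unknown identities. For a sufficiently large absolute constant $C_0$, let
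$$\mathcal E_K=C_0\,dL^2\iota\sqrt K+2\kappa\Delta T .$$
If the MMDP is known and the agents have a common reward function, they can use the exact backup $Q^D_{k,l}=\bar r_l+P_lV^D_{k,l+1}$. All upper bounds below then hold with $\mathcal E_K=C_0L$.

**Lemma 2.** Let Assumptions 1 and 2 hold. Suppose that, with probability at least $1-1/T$, in every episode there is a set $D\subseteq B$ with $V_{k,1}(s_{k,1})\ge V^D_{k,1}(s_{k,1})$. Then
$$\mathrm{Reg}_K\le L\,\mathbb E\sum_tX_t+\mathcal E_K .$$
The same holds for $\mathrm{Reg}_K^\times$ when the critic uses $\operatorname{val}^\times$.

The hypothesis holds in particular if, with probability at least $1-1/T$, no cooperative agent is ever excluded.

### 4.1 Algorithm 1

Let $\mathcal F_t$ contain everything that precedes the random draws of step $t$, together with all coins of the adversary. Fix $t$, write $D=D_k$, and let $Z=B\setminus D$. Given $\mathcal F_t$, the action $a_t^D$ is a function $b(u^Z)$ of what the agents in $Z$ are told. Define the *leak*
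$$\alpha_t=\mathbb E\big[q_t(x',b(x^Z))-q_t(x,b(x^Z))\mid\mathcal F_t\big].$$
It measures how much more the response $b(x^Z)$ hurts the plan $x$ than an independent plan.

**Lemma 3.** Conditionally on $\mathcal F_t$, the following hold for every adversary.

- (a) $v_t-\mathbb E\,q_t(x,b(x^Z))\le\alpha_t$.
- (b) For $i\notin D$, we have $|\sigma_t^i|\le\tau^{-1/2}$ and $\mathbb E(\sigma_t^i)^2\le\rho$. If $i$ is cooperative, then $\mathbb E\sigma_t^i=0$.
- (c) $\displaystyle\alpha_t\le\frac{\zeta}{2\rho}\sum_{i\in Z}\mathbb E\sigma_t^i+\frac\rho2$.

**Theorem 4.** Under Assumptions 1 and 2, against every adversary, Algorithm 1 satisfies
$$\mathrm{Reg}_K\le10L(HT)^{2/3}\iota^{1/3}+2HL^2+\mathcal E_K .$$

**Proof Sketch.** Cooperative scores are martingales and are unlikely to reach the threshold. Byzantine scores are frozen when they reach it, so Lemma 3(c) bounds the total leak by $O(HW/\rho+\rho T)$. The tests cost at most $\rho T$ in expected shortfall. Our choice of $\rho$ balances these terms.

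The algorithm need not identify every Byzantine agent. One that causes no loss may remain in the team indefinitely.

### 4.2 Algorithms 2 and 3

**Theorem 5.** Under Assumptions 1 and 2, against every adversary, Algorithm 2 satisfies
$$\mathrm{Reg}_K\le5L^2\sqrt{MK\iota}+\mathcal E_K .$$

**Theorem 6.** Under Assumptions 1 and 2, against every adversary, Algorithm 3 satisfies
$$\mathrm{Reg}_K^\times\le L\sqrt{HT\iota}+3HL^2+\mathcal E_K .$$
If all cooperative agents observe the same reward, each may use its own regression estimate as $\hat r$. The bound then holds for every $H<N$, without Assumption 2 and without communication.

### 4.3 Lower Bounds

Define $F=\min\{K,(HK)^{2/3},\sqrt{MK}\}$.

**Theorem 7.** There is an absolute constant $c_0>0$ with the following property. Let $H\ge2$, $N\ge3H+1$ and $K\ge1$. For each statement below, there is an instance of Example 1 on which every algorithm satisfies the bound against some adversary. This holds even if the algorithm knows the MMDP and has a trusted mediator that is not told $B$.

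- (a) If $H-1\ge\max\{45,16\log K\}$, then $\mathrm{Reg}_K\ge c_0\min\{K,(HK)^{2/3}\}$.
- (b) $\mathrm{Reg}_K\ge c_0\min\{K^{2/3},\sqrt{MK}\}$.
- (c) $\mathrm{Reg}_K^\times\ge c_0\min\{K,\sqrt{HK}\}$.

**Proof Sketch.** The guesser uses the spies' information with a small advantage $\epsilon$. A unanimous committee reveals only whether it contains a spy. To learn more, the team must make the committee disagree, which forfeits the reward. For large $H$, it needs order $H^2/\epsilon^2$ such episodes, and otherwise it loses order $\epsilon K$. Costly information yields the exponent $2/3$ here as it does in partial monitoring (Cesa-Bianchi et al., 2006).

**Corollary 8.** Fix $L\ge2$, let $H\ge2$, and let Assumption 2 hold. Over known MMDPs with a common reward function, the minimax value of $\mathrm{Reg}_K$ is $F$, and that of $\mathrm{Reg}^\times_K$ is $\min\{K,\sqrt{HK}\}$, both up to factors polylogarithmic in $NK$.

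**Remark.** The order of the term $2\kappa\Delta T$ cannot be improved, by the usual indistinguishability argument (see Hairi et al., 2024). Take disjoint groups $G_1,G_2$ of $H$ agents, and let another agent choose $j\in\{1,2\}$ at every step. Members of $G_j$ receive $\Delta$, members of the other group receive 0, and the rest receive $\Delta/2$. Let one group be Byzantine and run the cooperative program with these rewards. The execution is the same for either group, but the better action differs and the gap is $\kappa\Delta$. The two regrets therefore sum to $\kappa\Delta T$.

## 5 Conclusion

A decentralized team can learn to secure the value that it would have if its Byzantine members were known, up to the unavoidable effect of misreported rewards. The cost of not knowing them is polynomial in their number, and we have determined it up to logarithmic factors for a fixed episode length.

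Relative to Figura et al. (2021), we remove the restriction on Byzantine policies and obtain a global, finite-time guarantee. In return, we assume episodic resets, a realizable linear model, and a known undirected network with private links and several communication rounds per step. Our benchmark is a worst-case value, so we do not promise a best response to a weak stationary adversary. The planning cost grows with $|\mathcal S|$ and $|\mathcal A|$, and Algorithm 3 requires a nonconvex optimization at each state. We have not optimized the dependence on $L$.

## Appendix A. Proofs of Theoretical Results

### A.1 The Dealer and the Critic

**Proof of Lemma 1.** Broadcast is provided by Fact 1 in Appendix B. To deal, the agents use Fact 1 to evaluate a randomized function without inputs. It draws the sample and gives agent $i$ its prescribed message and a degree-$H$ Shamir share of the sample. Any $H$ shares are uniform and independent of the sample, so the adversary learns only its own messages.

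To disclose the sample, all agents broadcast their shares. Two distinct polynomials of degree at most $H$ differ in at least $N-H\ge2H+1$ shares. Hence the sample is decoded correctly despite $H$ false shares. ∎

**Proof of Lemma 2.**

*Confidence bounds.* There are at most $(N+1)L$ regressions on true data. In each, the noise is conditionally centered and lies in an interval of length one. By Fact 2, with probability at least $1-1/T$,
$$\|\hat\lambda^i_{k,l}-\lambda^i_l\|_{\Lambda_{k,l}}\le\beta,\qquad \|\hat\theta_{k,l}-\theta_l\|_{\Omega_{k,l}}\le\beta$$
for all $k$, $l$ and $i\in\mathcal N^+$. Call this event $E$. The next two paragraphs hold on $E$.

*Trimming.* Fix $k,l,s,a$ and put $e=\beta\|f(s,a)\|_{\Lambda_{k,l}^{-1}}$. Let $r_{(1)}\le\dots\le r_{(n)}$ be the cooperative mean rewards, where $n=|\mathcal N^+|\ge N-H$. For $j\le n$, at least $j$ reported values are at most $r_{(j)}+e$. Thus the $j$-th smallest reported value is at most $r_{(j)}+e$, and
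$$\hat r-e\le\frac1{N-2H}\sum_{j=H+1}^{N-H}r_{(j)}\le\frac1{n-H}\sum_{j=H+1}^{n}r_{(j)}\le\bar r+\frac Hn\Delta .$$
By symmetry, $|\hat r-\bar r|\le e+\kappa\Delta$.

*Optimism.* Since $P_lV^D_{k,l+1}=L\theta_l^\top z^D_{k,l}$, we obtain, for every $D$,
$$\min\{L,\ \bar r_l+P_lV^D_{k,l+1}-\kappa\Delta\}\le Q^D_{k,l}\le\bar r_l+P_lV^D_{k,l+1}+\kappa\Delta+2w^D_{k,l}. \tag{2}$$
For $D\subseteq B$, we claim that $V^D_{k,l}\ge V_l^*-(L-l+1)\kappa\Delta$. This holds at $l=L+1$. If it holds at $l+1$, then (2) and $Q_l^*\le L$ give $Q^D_{k,l}\ge Q_l^*-(L-l+1)\kappa\Delta$. Applying $\operatorname{val}_D$ and using (1) proves it at $l$.

*Summation.* The event $E$ and the event in the hypothesis both hold with probability at least $1-2/T$. Always, $V_1^*-V_{k,1}\le L$. Hence
$$\mathbb E\sum_k\big[V_1^*(s_{k,1})-V_{k,1}(s_{k,1})\big]\le\kappa\Delta T+2. \tag{3}$$
Telescoping within episode $k$ gives
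$$
\begin{aligned}
V_{k,1}(s_{k,1})-\sum_l\bar r_l(s_t,a_t)={}&L\sum_lX_t+\sum_l\big(Q_{k,l}-\bar r_l-P_lV_{k,l+1}\big)(s_t,a_t)\\
&+\sum_l\big[P_lV_{k,l+1}(s_t,a_t)-V_{k,l+1}(s_t')\big].
\end{aligned}
$$
The last sum has mean zero. Each term of the second sum is at most $\kappa\Delta+2w_{k,l}$ on $E$, and at most $L$ otherwise. Fact 2 gives
$$\sum_{k,l}2w_{k,l}\le4\beta L^2\sqrt{2dK\log(1+K)}=O(dL^2\iota\sqrt K).$$
The complement of $E$ contributes at most $L$ in expectation. Adding (3) and the implementation error of Section 2.3 proves the bound.

With exact backups, the second sum vanishes and $V^D_{k,l}\ge V_l^*$ for $D\subseteq B$. This gives the version with $\mathcal E_K=C_0L$. All properties of $\operatorname{val}$ used above also hold for $\operatorname{val}^\times$. ∎

### A.2 Algorithm 1

**Proof of Lemma 3.** All expectations are conditional on $\mathcal F_t$.

(a) The plan $x'$ is independent of $b(x^Z)$, and $\mu_t$ secures $v_t$ against every fixed action of $D$. Thus $\mathbb E\,q_t(x',b(x^Z))\ge v_t$.

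(b) Let $\xi_i=(c_i-p)/\sqrt{p(1-p)}$. Then $|\xi_i|\le\tau^{-1/2}$, $\mathbb E[\xi_i\mid p]=0$ and $\mathbb E\xi_i^2=1$. Since $\omega_i=\mathbb E[\xi_i\mid c]$, we have $|\omega_i|\le\tau^{-1/2}$ and $\mathbb E\omega_i^2\le1$. Put
$$y=q_t(x',b(u^Z))-q_t(x,b(u^Z))\in[-1,1].$$
Then $\sigma_t^i=J_ty\,\omega_i$. The first two claims follow because $J_t$ is independent of $c$.

When $J_t=1$, the variable $y$ is a function of $(x,x',c^Z)$. Hence $\mathbb E[y\mid J_t=1,c]$ is a function $Y(c^Z)$ with values in $[-1,1]$, and
$$\mathbb E\sigma_t^i=\rho\,\mathbb E[Y(c^Z)\,\omega_i(c)]=\rho\,\mathbb E[Y(c^Z)\,\xi_i]. \tag{4}$$
If $i\notin Z$, then $c_i$ and $c^Z$ are independent given $p$. So (4) is zero.

(c) If all bits of $c^Z$ equal 1, then $u^Z=x^Z$, so $Y(\mathbf 1)=\alpha_t$. If all equal 0, then $u^Z=x'^{\,Z}$ in a test. Exchanging the independent, identically distributed plans shows that $Y(\mathbf 0)=-\alpha_t$. When $Z=\emptyset$, both values and $\alpha_t$ are zero.

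Define the polynomial $G(p)=\mathbb E[Y(c^Z)\mid p]$. Differentiating the Bernoulli probabilities gives
$$G'(p)=\mathbb E\Big[Y(c^Z)\sum_{i\in Z}\frac{c_i-p}{p(1-p)}\ \Big|\ p\Big].$$
Summing (4) over $Z$ and integrating against the density of $p$ yields
$$\sum_{i\in Z}\mathbb E\sigma_t^i=\frac\rho\zeta\int_\tau^{1-\tau}G'(p)\,dp=\frac\rho\zeta\big[G(1-\tau)-G(\tau)\big].$$
At $p=1-\tau$, the probability that $c^Z\ne\mathbf 1$ is at most $H\tau$. Thus $G(1-\tau)\ge\alpha_t-2H\tau$. Similarly, $G(\tau)\le-\alpha_t+2H\tau$. Since $2H\tau=\rho/2$, the claim follows. ∎

**Proof of Theorem 4.** If $H^2\iota\ge T$, the bound exceeds $T$ and is trivial. Otherwise $\rho^3T=H^2\iota$, and
$$\rho T=\frac{W^2}\iota=\frac{HW}\rho,\qquad \tau^{-1/2}=2\sqrt{H/\rho}\le\frac{2W}\iota\le2W. \tag{5}$$
Let $I_t$ indicate that $D=D_k$ at the start of step $t$, so that the scores are updated. It is $\mathcal F_t$-measurable.

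*Cooperative agents are not excluded.* They never disobey. By Lemma 3(b) and (5), a cooperative score is a martingale with increments at most $2W/\iota$ and total conditional variance at most $W^2/\iota$. By Fact 3, it reaches $3W$ with probability at most
$$\exp\Big(-\frac{9W^2}{2(W^2/\iota+2W^2/\iota)}\Big)\le e^{-\iota}=\frac1{NT}.$$
Thus $D\subseteq B$ throughout with probability at least $1-1/T$, and Lemma 2 applies.

*The total leak is small.* A score is frozen once it reaches $3W$. By (5), it never exceeds $5W$. Multiplying Lemma 3(c) by $I_t$ and summing gives
$$\mathbb E\sum_tI_t\alpha_t\le\frac\zeta{2\rho}\,\mathbb E\sum_{i\in B}S^i_{\rm final}+\frac{\rho T}2\le\frac{5\pi HW}{2\rho}+\frac{\rho T}2=\frac{5\pi+1}2\,\rho T. \tag{6}$$

*The leak controls the shortfall.* Call a step exceptional if $I_t=0$ or if some agent outside $D_k$ disobeys at that step. Every exceptional step lies in an episode in which $D$ grows. If $D\subseteq B$ throughout, there are at most $H$ such episodes. The expected number of exceptional steps is therefore at most $HL+1$.

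At a step that is not exceptional and has $J_t=0$, the joint action is $(x,b(x^Z))$. Since $q_t$ takes values in $[0,1]$, at every step
$$X_t\le I_t\big[v_t-q_t(x,b(x^Z))+J_t\big]+\mathbf 1\{t\text{ is exceptional}\}.$$
By Lemma 3(a) and (6),
$$\mathbb E\sum_tX_t\le\frac{5\pi+3}2\,\rho T+HL+1\le10\rho T+2HL .$$
Since $\rho T=(HT)^{2/3}\iota^{1/3}$, Lemma 2 completes the proof. ∎

### A.3 Algorithms 2 and 3

**Proof of Theorem 5.** In the first phase, $D_k=\emptyset\subseteq B$, and the shortfall is zero until someone disobeys. This phase contributes at most $L$ to the total shortfall. If it ends, then $i_0\in B$, so $B$ is on the list. The list has
$$\sum_{j=0}^{H-1}\binom{N-1}j\le2M$$
members, because $N\ge3H+1$ makes each term at most half the next.

When $D_k=B$ in the second phase, no Byzantine agent receives an instruction. Then $X_t$ has nonpositive conditional mean and lies in a predictable interval of length one. By the Azuma–Hoeffding inequality, the first $n$ such terms sum to more than $\sqrt{n\iota}$ with probability at most $e^{-2\iota}\le T^{-2}$. With probability at least $1-1/T$, the set $B$ therefore never exceeds its threshold. The choice of $D_k$ then gives the hypothesis of Lemma 2.

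On this event, every set that is used meets its threshold before its last episode of use. Its total shortfall is at most $\sqrt{n_D\iota}+L$. At most $\min\{2M,K\}\le\sqrt{2MK}$ sets are used. By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_tX_t\le L+\sqrt{2MT\iota}+L\sqrt{2MK}+1\le5L\sqrt{MK\iota}.$$
Lemma 2 gives the result. ∎

**Proof of Theorem 6.** Define $I_t$ as before. Let $i\notin D_k$ be cooperative. Given $\mathcal F_t$ and the current actions of all other agents, $a_t^i$ has law $\mu_t^i$. Averaging $m_i$ over $a_t^i$ gives $m_{i-1}$, so $\mathbb E[e^{\sigma_t^i}\mid\mathcal F_t]=1$.

Thus $e^{S^i}$ is a nonnegative martingale that starts at 1. By Fact 3 and a union bound, no cooperative agent is excluded with probability at least $1-Ne^{-\iota}=1-1/T$. Jensen's inequality also gives $\mathbb ES^i_{\rm final}\le0$ for every cooperative $i$.

All $m_j$ lie in $[e^{-\eta},1]$. Hence $\sigma_t^i\le\eta$, and every score stays at most $\iota+\eta$. Since $m_i=m_{i-1}$ for $i\in D$, the increments at one step telescope:
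$$\sum_{i\notin D}\sigma_t^i=-\eta q_t(a_t)-\log m_0\ge\eta X_t-\frac{\eta^2}8 .$$
The inequality uses Hoeffding's lemma and $\mathbb E_{x\sim\mu_t}q_t(x,a_t^D)\ge v_t$. Summing over the steps with $I_t=1$ gives
$$\mathbb E\sum_tI_tX_t\le\frac{H(\iota+\eta)}\eta+\frac{\eta T}8=\sqrt{HT\iota/2}+H .$$
As in Theorem 4, the expected number of steps with $I_t=0$ is at most $HL+1$. Lemma 2 gives the bound.

If the cooperative agents observe the same reward, their regression estimates coincide and satisfy (2) with $\Delta=0$. Assumption 2 was used only for broadcast and trimming, and neither is then needed. ∎

### A.4 Lower Bounds

**Proof of Theorem 7.**

*The attack.* Consider Example 1 with spy set $Z$, and fix $\epsilon\in(0,1/2]$. Every Byzantine agent runs the cooperative program, with one exception. At the second step, the guesser replaces its action by a random sign $g$ with mean
$$\epsilon\cdot\frac{\sum_{i\in C\cap Z}x_i}{|C\cap Z|},$$
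where the mean is zero if $C=\bar Z$. The adversary can do this because it sees the state $C$ and its own agents' actions. The guesser's program is continued after these replacements by a fixed convention that does not depend on $Z$.

All programs, including any mediator, together form a rule that does not depend on $Z$. This rule chooses the committee $C_k$ and the signs $x_k$ from its coins and the earlier guesses. We will bound the regret averaged over a prior on $Z$, for every value of the coins. We may thus treat $(C_k,x_k)$ as a deterministic function of $g_1,\dots,g_{k-1}$. Let $\mathbb P_Z$ be the law of $\mathbf g=(g_1,\dots,g_K)$.

Call an episode *unanimous* if all committee members play the same sign, and *split* otherwise. A split episode has reward 0. A unanimous episode has expected reward $1/2$ if $C_k=\bar Z$, and $(1-\epsilon)/2$ otherwise. Let $U$ count the split episodes, and let $n_Z$ count the episodes with $C_k=\bar Z$. Since $V_1^*=1/2$,
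$$\mathrm{Reg}_K\ge\mathbb E_Z\max\Big\{\frac U2,\ \frac\epsilon2(K-n_Z)\Big\}. \tag{7}$$

For random signs with means $\nu,\nu'\in[-\frac12,\frac12]$, bounding relative entropy by the $\chi^2$ divergence gives
$$\mathrm{KL}\le\frac{(\nu-\nu')^2}{1-\nu'^2}\le\frac43(\nu-\nu')^2. \tag{8}$$

*Part (a).* Take $n=2h$ and arrange the suspects in $h$ pairs. Choose one spy $Z_j$ from each pair $j$, uniformly and independently. Set
$$\epsilon=\min\{1/2,(h^2/K)^{1/3}\},\qquad U_0=\Big\lfloor\frac{h^2}{6144\,\epsilon^2}\Big\rfloor .$$
Call episode $k$ *close* if $|C_k\cap Z|\le h/4$. Let $E$ be the event that some close episode is preceded by at most $U_0$ split episodes.

Define an auxiliary law $\tilde{\mathbb P}_Z$ by giving the guess the following mean:

- in a unanimous episode, $\epsilon$ times the committee's common sign;
- in each of the first $U_0$ split episodes, $\epsilon A/m$, where $A=\sum_{i\in C\cap Z}x_i$ and $m=\max\{|C\cap Z|,h/4\}$;
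- in later split episodes, zero.

The two laws use the same mean in every episode before the first one that is close or is the $(U_0+1)$-th split episode. The event $E$ is decided before the guess of that episode. Hence $\mathbb P_Z(E)=\tilde{\mathbb P}_Z(E)$.

Let $Z'$ differ from $Z$ in one pair, and let $A',m'$ be the corresponding quantities. Then $|A-A'|\le2$, $|m-m'|\le1$ and $|A'|\le m'$. Therefore
$$\Big|\frac Am-\frac{A'}{m'}\Big|\le\frac2m+\frac{|A'|}{mm'}\le\frac{12}h .$$
By (8) and the chain rule, $\mathrm{KL}(\tilde{\mathbb P}_Z\|\tilde{\mathbb P}_{Z'})\le192\,U_0\epsilon^2/h^2$. Under the auxiliary joint law, the mutual information satisfies
$$I(Z;\mathbf g)\le\sum_{j=1}^hI(Z_j;\mathbf g\mid Z_{-j})\le h\cdot\frac{96\,U_0\epsilon^2}{h^2}\le\frac h{64}.$$
The first inequality uses the independence of the $Z_j$. The second uses the convexity bound $\mathrm{KL}(\mathbb P\|\frac{\mathbb P+\mathbb P'}2)\le\frac12\mathrm{KL}(\mathbb P\|\mathbb P')$.

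For a fixed committee $C$, the count $|C\cap Z|$ is a sum of $h$ independent indicators and has mean $h/2$. By Hoeffding's inequality, it is at most $h/4$ with probability at most $e^{-h/8}$. If $Z$ and $\mathbf g$ were independent, $E$ would therefore have probability at most $Ke^{-h/8}\le e^{-h/16}$. Fact 4 and $h\ge45$ show that its actual probability is at most
$$\frac{h/64+\log2}{h/16}\le\frac12 .$$

Outside $E$, either $U\ge U_0+1$ or no episode is close. In the latter case, $n_Z=0$. By (7) and $h^2/\epsilon^2\ge\epsilon K$, the average regret is at least
$$\frac12\min\Big\{\frac{h^2}{12288\,\epsilon^2},\ \frac{\epsilon K}2\Big\}\ge\frac{\epsilon K}{24576}.$$
Since $h\ge H/2$, this proves (a).

*Part (b).* For any admissible $n$, let $Z$ be uniform among the $M_0=\binom nh\ge2$ spy sets. Suppose that $\epsilon^2\le M_0/(32K)$, and put $U_0=\lfloor1/(32\epsilon^2)\rfloor$.

Define a reference law $\mathbb P_0$ in which the guess has mean $\epsilon$ times the common sign in unanimous episodes, and mean zero in split episodes. Let $\tilde{\mathbb P}_Z$ now follow $\mathbb P_Z$, except that the mean is zero in all split episodes after the first $U_0$.

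These two laws use different means only in the first $U_0$ split episodes and in unanimous episodes with $C_k=\bar Z$. The difference is at most $\epsilon$. Since $\sum_Zn_Z=K$, inequality (8) gives
$$\frac1{M_0}\sum_Z\mathrm{KL}(\mathbb P_0\|\tilde{\mathbb P}_Z)\le\frac43\epsilon^2\Big(U_0+\frac K{M_0}\Big)\le\frac1{12}.$$

The events $E_Z=\{U\le U_0,\ n_Z>3K/4\}$ are disjoint, and $\mathbb P_Z(E_Z)=\tilde{\mathbb P}_Z(E_Z)$. By Pinsker's and Jensen's inequalities,
$$\frac1{M_0}\sum_Z\mathbb P_Z(E_Z)\le\frac1{M_0}+\sqrt{\frac1{24}}\le\frac34. \tag{9}$$
By (7), the average regret is at least $\frac14\min\{1/(64\epsilon^2),\ \epsilon K/8\}$.

Choose $\epsilon=\min\{1/2,\ K^{-1/3},\ \sqrt{M_0/(32K)}\}$. The bound is then at least $\epsilon K/256$. Taking $n=N-2$ gives $M_0=M\frac{N-H}{N-1}\ge\frac23M$, which proves (b).

*Part (c).* Take $n=h+1$, so that $M_0=H$ and each committee has one member. Then $V_1^\times=1/2$, so (7) also holds for $\mathrm{Reg}_K^\times$. Moreover, $U=0$ always. With $\epsilon=\min\{1/2,\sqrt{H/(32K)}\}$, inequality (9) shows that $n_Z\le3K/4$ with average probability at least $1/4$. The average regret is therefore at least $\epsilon K/32$. ∎

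**Proof of Corollary 8.** The upper bounds follow from Theorems 4–6 and the trivial bound $T$. The terms of order $HL^2$ are absorbed when $H\le K$, and the trivial bound suffices otherwise.

For the lower bounds, append idle steps to Example 1 if $L>2$. If the condition of Theorem 7(a) holds, the regret is at least $c_0F$. Otherwise $H\le46+16\log K$, and Theorem 7(b) gives
$$\mathrm{Reg}_K\ge\frac{c_0F}{H^{2/3}}\ge\frac{c_0F}{(46+16\log K)^{2/3}}.$$
The lower bound for $\mathrm{Reg}_K^\times$ is Theorem 7(c). ∎

## Appendix B. Standard Results

**Fact 1 (Secure computation).** Let Assumption 2 hold. Any agent can broadcast a value so that all cooperative agents receive the same value, which is the correct one if the sender is cooperative (Dolev, 1982). Any two agents can emulate a perfectly private and reliable link (Dolev et al., 1993).

Over such links, the agents can evaluate any randomized Boolean circuit with private outputs, with perfect security and guaranteed output delivery against $H$ Byzantine agents, at polynomial cost (Ben-Or et al., 1988; Asharov and Lindell, 2017). Perfect security means that the joint law of the adversary's view and the cooperative outputs can be reproduced when a trusted party performs the evaluation. It is preserved under sequential composition (Canetti, 2000).

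**Fact 2 (Abbasi-Yadkori et al., 2011, Theorem 2 and Lemma 11).** Let $z_1,\dots,z_K\in\mathbb R^d$ be predictable vectors of norm at most one, and let $\Omega_k=I+\sum_{j<k}z_jz_j^\top$. Suppose that $y_j\in[0,1]$ has conditional mean $z_j^\top\theta$, where $\|\theta\|\le\sqrt d$. With probability at least $1-\delta$, for all $k\le K$,
$$\Big\|\Omega_k^{-1}\sum_{j<k}z_jy_j-\theta\Big\|_{\Omega_k}\le\sqrt d+\tfrac12\sqrt{d\log(1+K)+2\log(1/\delta)} .$$
Moreover, $\sum_k\|z_k\|_{\Omega_k^{-1}}\le\sqrt{2dK\log(1+K)}$ always holds.

**Fact 3 (Maximal inequalities).** Suppose that a martingale starts at zero, has increments at most $b$, and has total conditional variance at most $v$. It reaches $x>0$ with probability at most $\exp\big(-x^2/(2(v+bx/3))\big)$ (Freedman, 1975). A nonnegative martingale that starts at one reaches $x$ with probability at most $1/x$ (Ville's inequality).

**Fact 4 (Fano's inequality for events).** Suppose that an event has probability at most $\delta<1$ under the product of the marginal laws of $Z$ and $\mathbf g$. Its probability under their joint law is then at most $(I(Z;\mathbf g)+\log2)/\log(1/\delta)$.

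## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- N. Alon, B. Gunby, X. He, E. Shmaya, E. Solan. Identifying the deviator. arXiv:2203.03744, 2022.
- G. Asharov, Y. Lindell. A full proof of the BGW protocol for perfectly secure multiparty computation. *J. Cryptology*, 2017.
- A. Ayoub, Z. Jia, C. Szepesvári, M. Wang, L. Yang. Model-based reinforcement learning with value-targeted regression. *ICML*, 2020.
- M. Ben-Or, S. Goldwasser, A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. *STOC*, 1988.
- D. Boneh, J. Shaw. Collusion-secure fingerprinting for digital data. *IEEE Trans. Inf. Theory*, 1998.
- R. Canetti. Security and composition of multiparty cryptographic protocols. *J. Cryptology*, 2000.
- L. Carminati, B. H. Zhang, G. Farina, N. Gatti, T. Sandholm. Hidden-role games: Equilibrium concepts and computation. arXiv:2308.16017, 2023.
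- N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Regret minimization under partial monitoring. *Math. Oper. Res.*, 2006.
- Z. Chen, D. Zhou, Q. Gu. Almost optimal algorithms for two-player zero-sum linear mixture Markov games. *ALT*, 2022.
- D. Dolev. The Byzantine generals strike again. *J. Algorithms*, 1982.
- D. Dolev, C. Dwork, O. Waarts, M. Yung. Perfectly secure message transmission. *J. ACM*, 1993.
- M. Figura, Y. Lin, J. Liu, V. Gupta. Resilient consensus-based multi-agent reinforcement learning with function approximation. arXiv:2111.06776, 2021.
- D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.
- E. Gauthier, F. Bach, M. I. Jordan. Anytime detection of strategic deviations in multi-agent systems. arXiv:2601.05427, 2026.
- Hairi, M. Fang, Z. Zhang, A. Velasquez, J. Liu. On the hardness of decentralized multi-agent policy evaluation under Byzantine attacks. *WiOpt*, 2024.
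- T. Laarhoven, J. Doumen, P. Roelse, B. Škorić, B. de Weger. Dynamic Tardos traitor tracing schemes. *IEEE Trans. Inf. Theory*, 2013.
- H. LeBlanc, H. Zhang, X. Koutsoukos, S. Sundaram. Resilient asymptotic consensus in robust networks. *IEEE J. Sel. Areas Commun.*, 2013.
- H. Lee, D. Panagou. Fully Byzantine-resilient multi-agent reinforcement learning. arXiv:2609.25701, 2026.
- S. Li et al. Byzantine robust cooperative multi-agent reinforcement learning as a Bayesian game. *ICLR*, 2024.
- D. Rahman. But who will monitor the monitor? *Amer. Econ. Rev.*, 2012.
- T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.
- X. Sun, Y. Wang. Online security learning in cooperative multi-agent systems under hidden Byzantine attacks. arXiv:2608.06520, 2026.
- G. Tardos. Optimal probabilistic fingerprint codes. *J. ACM*, 2008.
- Z. Wu, H. Shen, T. Chen, Q. Ling. Byzantine-resilient decentralized policy evaluation with linear function approximation. *IEEE Trans. Signal Process.*, 2021.
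- L. Ye et al. Resilient multiagent reinforcement learning with function approximation. *IEEE Trans. Autom. Control*, 2024.
- K. Zhang, Z. Yang, H. Liu, T. Zhang, T. Başar. Fully decentralized multi-agent reinforcement learning with networked agents. *ICML*, 2018.
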